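\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Error Formulas for Sampling\\ Graphlet Orbit Degrees of Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphlet orbit degrees of a node record how often it occupies each position in a small connected induced subgraph. The method SAND of Wang et al.\ estimates all fourteen 3- and 4-node orbit degrees by sampling. Their main theorem states that the estimates are unbiased and gives their exact variances. Its proof, however, rests on nine auxiliary theorems, an enumeration of 58 sampling outcomes, and eight covariance cases. We give a self-contained proof from two short arguments. First, a path through four nodes is a perfect matching together with any one further edge, which gives the sampling probabilities in closed form. Second, the covariances for a single draw determine all the variances and covariances at once. As in the original proof, the weights that combine different samplers are nonrandom. We show that with weights estimated from the same samples the theorem is false, although its formulas remain correct to leading order.
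\end{abstract}

\section{Introduction}\label{sec:intro}
Counts of connected induced subgraphs (CISes) are a standard description of the local structure of a network. Pr\v{z}ulj~\cite{Przulj} refined them by recording the position, or \emph{orbit}, of a given node in each CIS. A node of high degree can lie in too many CISes to list. Wang et al.~\cite{SAND} therefore designed SAND, which estimates eleven orbit degrees with three samplers and recovers three more from linear identities. Their main result~\cite[Theorem~10]{SAND} gives the mean and variance of every estimate.

However, the proof of this result is a long sequence of cases. It analyzes six samplers, although SAND runs only three. It finds their sampling probabilities by exhibiting each way of producing each orbit, and then derives the covariances separately for eight kinds of pairs of orbits. We remove both case analyses. This paper makes three contributions.

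1) We express every sampling probability, and every coefficient of the linear identities, through the numbers of edges, hubs, and perfect matchings of a graphlet (Theorem~\ref{thm:count}).

2) We combine this with one covariance formula (Theorem~\ref{thm:moments}) to prove the whole main theorem of~\cite{SAND} (Theorem~\ref{thm:main}). No outside result is needed.

3) We settle how the weights in that theorem must be read. The proof in~\cite{SAND} treats them as constants given by the true variances, while the algorithm there estimates them. With estimated weights, we show that the theorem fails on a 4-node graph and holds asymptotically (Theorem~\ref{thm:plugin}).

Sections~\ref{sec:problem} and~\ref{sec:prelim} fix notation and state the covariance formula. Section~\ref{sec:sampling} treats the samplers. Section~\ref{sec:sand} states the main theorem, and Section~\ref{sec:directed} covers directed graphs. Section~\ref{sec:eval} compares the two proofs and examines estimated weights. Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss earlier work and conclude. Proofs are in the Appendix.

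\section{Problem Formulation}\label{sec:problem}
Fix a finite simple undirected graph $G$ and a node $v$. Write $N_u$ for the set of neighbors of a node $u$, and $d_u=|N_u|$. A 3- or 4-node CIS containing $v$ has one of the following orbits, numbered as in~\cite{Przulj}.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
graphlet & degree of $v$ in it & orbit\\ \hline
3-node path & 1, 2 & 1, 2\\
triangle & 2 & 3\\
4-node path & 1, 2 & 4, 5\\
star with three leaves & 1, 3 & 6, 7\\
4-cycle & 2 & 8\\
triangle with a pendant edge & 1, 2, 3 & 9, 10, 11\\
4-cycle with one chord & 2, 3 & 12, 13\\
4-clique & 3 & 14\\ \hline
\end{tabular}
\end{center}
The \emph{orbit degree} $n_i$ is the number of such CISes with orbit $i$. The task is to estimate $n_1,\dots,n_{14}$. Table~\ref{tab:notation} matches the symbols introduced below with those of~\cite{SAND}.

\begin{table}[htb]
\centering
\caption{Notation.}\label{tab:notation}
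\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
here & in \cite{SAND} & meaning\\ \hline
$n_i$, $\hat n_i$ & $d_v^{(i)}$, $\hat d_v^{(i)}$ & orbit degree and its estimate\\
$A$, $B$, $C$ & Randgraf-3-2, -4-1, -4-2 & samplers\\
$K_A$, $K_B$, $K_C$ & $K^{(3,2)}$, $K^{(4,1)}$, $K^{(4,2)}$ & numbers of draws\\
$p_{A,i}$, $p_{B,i}$, $p_{C,i}$ & $p_i^{(3,2)}$, $p_i^{(4,1)}$, $p_i^{(4,2)}$ & probability of a given CIS of orbit $i$\\
$Z_A$, $Z_B$, $Z_C$ & $\varphi_v$, $\Phi_v^{(1)}$, $\Phi_v^{(2)}$ & sizes of the sampled families\\
$Z_2$, $Z_4$, $Z_7$ & $\phi_v$, $\Phi_v^{(3)}$, $\Phi_v^{(4)}$ & sizes of the other families\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
The only probabilistic tool we need is a finite form of the multi-sample estimator of Veach and Guibas~\cite{VG}. Let $\delta_{ij}$ be $1$ if $i=j$ and $0$ otherwise.

\begin{theorem}[Moments of weighted counts]\label{thm:moments}
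Make $K_f\ge1$ draws from each of finitely many samplers $f$, all independently. Suppose that a draw from $f$ returns one label, which equals $i$ with probability $p_{f,i}n_i$. Let $m_{f,i}$ count the draws from $f$ with label $i$. For each label $i$ in a set $J$, fix constants $\lambda_{f,i}$ that vanish when $p_{f,i}=0$ and satisfy $\sum_f\lambda_{f,i}=1$. Put
\begin{equation}\label{eq:est}
\hat n_i=\sum_f\lambda_{f,i}\,\frac{m_{f,i}}{K_f\,p_{f,i}},
\end{equation}
where terms of weight zero are omitted, here and below. Then for $i,j\in J$ we have $\E\hat n_i=n_i$ and
\begin{equation}\label{eq:cov}
\Cov(\hat n_i,\hat n_j)=\sum_f\frac{\lambda_{f,i}\lambda_{f,j}}{K_f}\left(\frac{\delta_{ij}\,n_i}{p_{f,i}}-n_in_j\right).
\end{equation}
\end{theorem}

\section{Sampling 3- and 4-Node CISes}\label{sec:sampling}
\textbf{Basic idea.} Each sampler draws a uniform star or a uniform trail through $v$, and each linear identity counts stars or trails through $v$. So we only need to know how many of these span a given CIS.

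\subsection{Stars and Trails}
A \emph{$q$-star} is a node (its center) together with a set of $q$ of its neighbors (its leaves). A \emph{trail} is a sequence $(t_0,t_1,t_2,t_3)$ of nodes, with consecutive nodes adjacent, such that $t_0\ne t_2$ and $t_1\ne t_3$. A star or trail \emph{spans} the CIS induced by its nodes. We use six families. Three are named after their samplers, and three after the orbit that they will determine.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}\hline
family $f$ & members & size $Z_f$\\ \hline
$A$ & 2-stars with $v$ as a leaf & $\sum_{u\in N_v}(d_u-1)$\\
$B$ & trails $(w,v,u,r)$ & $\sum_{u\in N_v}(d_v-1)(d_u-1)$\\
$C$ & 3-stars with $v$ as a leaf & $\sum_{u\in N_v}\binom{d_u-1}{2}$\\ \hline
$2$ & 2-stars with center $v$ & $\binom{d_v}{2}$\\
$4$ & trails $(v,u,w,r)$ & $\sum_{u\in N_v}\sum_{w\in N_u\setminus\{v\}}(d_w-1)$\\
$7$ & 3-stars with center $v$ & $\binom{d_v}{3}$\\ \hline
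\end{tabular}
\end{center}
Call a node of a CIS a \emph{hub} if it is adjacent to all the other nodes of that CIS.

\begin{theorem}[Spanning stars and trails]\label{thm:count}
Let $s$ be a CIS of orbit $i$ with $h$ hubs, $\mu$ perfect matchings, $x$ edges at $v$, and $y$ other edges. Let $\varepsilon=1$ if $v$ is a hub and $\varepsilon=0$ otherwise. The number $a_{f,i}$ of members of family $f$ that span $s$ is given by
\begin{align*}
\text{three nodes:}&& a_{2,i}&=\varepsilon,& a_{A,i}&=h-\varepsilon,& a_{B,i}&=2\delta_{i3},& a_{4,i}&=2\delta_{i3};\\
\text{four nodes:}&& a_{7,i}&=\varepsilon,& a_{C,i}&=h-\varepsilon,& a_{B,i}&=\mu(x-1),& a_{4,i}&=\mu(y-1).
\end{align*}
All other $a_{f,i}$ are zero.
\end{theorem}
Table~\ref{tab:values} evaluates these formulas.

\begin{table}[htb]
\centering
\caption{The values given by Theorem~\ref{thm:count}.}\label{tab:values}
\begin{tabular}{|c||cc|c||cc|cc|c|ccc|cc|c|}\hline
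orbit $i$ &1&2&3&4&5&6&7&8&9&10&11&12&13&14\\ \hline
$h$   &1&1&3&0&0&1&1&0&1&1&1&2&2&4\\
$\mu$ &0&0&0&1&1&0&0&2&1&1&1&2&2&3\\
$x$   &1&2&2&1&2&1&3&2&1&2&3&2&3&3\\
$y$   &1&0&1&2&1&2&0&2&3&2&1&3&2&3\\ \hline
$a_{A,i}$&1&0&2&0&0&0&0&0&0&0&0&0&0&0\\
$a_{B,i}$&0&0&2&0&1&0&0&2&0&1&2&2&4&6\\
$a_{C,i}$&0&0&0&0&0&1&0&0&1&1&0&2&1&3\\ \hline
$a_{2,i}$&0&1&1&0&0&0&0&0&0&0&0&0&0&0\\
$a_{4,i}$&0&0&2&1&0&0&0&2&2&1&0&4&2&6\\
$a_{7,i}$&0&0&0&0&0&0&1&0&0&0&1&0&1&1\\ \hline
\end{tabular}
\end{table}

\subsection{The Three Samplers}
The samplers of SAND are as follows.\footnote{We correct two misprints in~\cite{SAND}, in the way its own proofs require. Randgraf-4-2 must draw $r$ from $N_u\setminus\{v,w\}$ rather than $N_u\setminus\{v,u\}$. The estimate for orbit 1 must divide by $p_1^{(3,2)}$ rather than $p_2^{(3,2)}=0$.} Every choice after the first is uniform.
\begin{itemize}
\item[$A$:] Pick $u\in N_v$ with weight $d_u-1$, then $w\in N_u\setminus\{v\}$.
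\item[$B$:] Pick $u\in N_v$ with weight $d_u-1$, then $w\in N_v\setminus\{u\}$ and $r\in N_u\setminus\{v\}$.
\item[$C$:] Pick $u\in N_v$ with weight $\binom{d_u-1}{2}$, then $w\in N_u\setminus\{v\}$ and $r\in N_u\setminus\{v,w\}$.
\end{itemize}
Thus sampler $f$ returns a member of family $f$, either a star with center $u$ or the trail $(w,v,u,r)$. The \emph{label} of a member is the orbit of the CIS that it spans. Define
\[
p_{f,i}=a_{f,i}/Z_f,\qquad f\in\{A,B,C\}.
\]
By Table~\ref{tab:values}, these are the constants used in~\cite{SAND}. We assume $Z_A,Z_B,Z_C>0$, which is exactly the condition for the samplers to be defined.

\section{SAND: Errors for Undirected Orbit Degrees}\label{sec:sand}
\subsection{The Estimates}
SAND makes $K_A,K_B,K_C\ge1$ independent draws from the three samplers. Say that $f$ \emph{sees} orbit $i$ if $a_{f,i}>0$, and in that case put
\begin{equation}\label{eq:sigma}
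\sigma_{f,i}^2=\frac{n_i}{K_f}\left(\frac1{p_{f,i}}-n_i\right).
\end{equation}
The orbits seen by some sampler form the set $J=\{1,\dots,14\}\setminus\{2,4,7\}$. For $i\in J$, the estimate $\hat n_i$ is~\eqref{eq:est} with the following weights, all others being zero.

Orbit 1 is seen only by $A$, orbits $5,8,11$ only by $B$, and orbits $6,9$ only by $C$. That sampler gets weight 1. The other orbits in $J$ are \emph{shared}: orbit 3 by $A$ and $B$, and orbits $10,12,13,14$ by $B$ and $C$. If $f$ and $g$ share $i$, their weights are
\begin{equation}\label{eq:weights}
\lambda_{f,i}=\frac{\sigma_{g,i}^2}{\sigma_{f,i}^2+\sigma_{g,i}^2},\qquad \lambda_{g,i}=1-\lambda_{f,i}.
\end{equation}
If the denominator is zero, take any $\lambda_{f,i}\in[0,1]$ and read~\eqref{eq:shared} below as zero.

The three remaining estimates are
\begin{equation}\label{eq:rest}
\hat n_k=Z_k-\sum_{j\in J}a_{k,j}\,\hat n_j,\qquad k\in\{2,4,7\}.
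\end{equation}
Written out, they are $\hat n_2=Z_2-\hat n_3$, $\hat n_7=Z_7-\hat n_{11}-\hat n_{13}-\hat n_{14}$, and
\[
\hat n_4=Z_4-2\hat n_3-2\hat n_8-2\hat n_9-\hat n_{10}-4\hat n_{12}-2\hat n_{13}-6\hat n_{14}.
\]

\subsection{Their Errors}
\begin{theorem}[{Wang et al.~\cite[Theorem 10]{SAND}}]\label{thm:main}
We have $\E\hat n_i=n_i$ for $i=1,\dots,14$. Moreover:

\noindent\textbf{(a)} If $f$ alone sees $i$, then $\Var(\hat n_i)=\sigma_{f,i}^2$. If $f$ and $g$ share $i$, then
\begin{equation}\label{eq:shared}
\Var(\hat n_i)=\frac{\sigma_{f,i}^2\,\sigma_{g,i}^2}{\sigma_{f,i}^2+\sigma_{g,i}^2}.
\end{equation}
\textbf{(b)} For $k\in\{2,4,7\}$,
\[
\Var(\hat n_k)=\sum_{j\in J}a_{k,j}^2\Var(\hat n_j)+\sum_{j,l\in J,\ j\ne l}a_{k,j}\,a_{k,l}\Cov(\hat n_j,\hat n_l).
\]
\textbf{(c)} For distinct $j,l\in J\setminus\{1\}$,
\[
\Cov(\hat n_j,\hat n_l)=-n_jn_l\left(\frac{\lambda_{B,j}\lambda_{B,l}}{K_B}+\frac{\lambda_{C,j}\lambda_{C,l}}{K_C}\right).
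\]
\end{theorem}

This contains every assertion of the original statement. Part (a) is its part (I). Part (b) for $k=2,4,7$ gives its parts (II), (III), (IV), where $\chi_j=a_{4,j}$. To compare the covariances, note that in the notation of~\cite{SAND}
\[
(\lambda_{B,j},\lambda_{C,j})=
\begin{cases}
(1,\,0), & j\in P=\{5,8,11\},\\
(0,\,1), & j\in Q=\{6,9\},\\
(\lambda_v^{(j,1)},\,\lambda_v^{(j,2)}), & j\in R=\{10,12,13,14\},\\
(\lambda_v^{(3,1)},\,0), & j\in T=\{3\}.
\end{cases}
\]
Its covariance formulas 1--8 are part (c) for $(j,l)$ in $P\times P$, $P\times T$, $Q\times Q$, $R\times R$, $(P\cup T)\times Q$, $P\times R$, $Q\times R$, and $T\times R$, in that order.

Our proof uses the particular weights~\eqref{eq:weights} only to obtain~\eqref{eq:shared}. Everything else holds for any constant weights that sum to one on each shared orbit.

\section{SAND-3D: Errors for Directed Orbit Degrees}\label{sec:directed}
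The same argument covers SAND-3D, the method of~\cite{SAND} for the thirty directed 3-node orbits. It runs two samplers on the underlying undirected graph. One is $A$. The other picks two distinct neighbors of $v$ uniformly, that is, a uniform member of family~2. Label each draw by its directed orbit. If a directed orbit has degree $n$ and becomes orbit $i$ when directions are ignored, then $a_{f,i}n$ of the $Z_f$ equally likely members of family $f$ carry its label. So Theorem~\ref{thm:moments} gives unbiasedness and all covariances, again for constant weights.

\section{Evaluation}\label{sec:eval}
\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} lists what each proof of Theorem~\ref{thm:main} requires. The constants of Table~\ref{tab:values} occur in the definition of SAND, so any proof has to confirm them. Here that takes only a substitution into Theorem~\ref{thm:count}.

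\begin{table}[htb]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{|l|c|c|}\hline
 & proof in \cite{SAND} & this proof\\ \hline
auxiliary theorems & 9 & 2\\
samplers analyzed & 6, one at a time & 3, together\\
sampling outcomes enumerated in figures & 58 & none\\
covariance derivations & 8 cases & 1 formula\\
cited results & \cite{GD} & none\\ \hline
\end{tabular}
\end{table}

\subsection{Estimated Weights}
The weights~\eqref{eq:weights} depend on the unknown $n_i$. To run SAND, Wang et al.\ replace $n_i$ in~\eqref{eq:sigma} by $m_{f,i}/(K_fp_{f,i})$. Let $n_1^*,\dots,n_{14}^*$ be the resulting estimates, with any rule that gives a weight in $[0,1]$ when~\eqref{eq:weights} becomes $0/0$. The weights are now random. In contrast, the covariance formulas of~\cite{SAND} contain the weights as numbers, and their proof moves the weights outside covariances. The next result shows that this restriction to constant weights cannot be dropped. It plays no part in the proof of Theorem~\ref{thm:main}.

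\begin{theorem}\label{thm:plugin}
\textbf{(a)} Let $G$ be a triangle with a pendant edge, let $d_v=2$, and let $K_A=K_B=2$. Then $n_3=1$, but $\E n_3^*\ge 28/27$.

\noindent\textbf{(b)} Fix any $G$ and $v$, and let $K=K_A+K_B+K_C\to\infty$ with the ratios $K_f/K$ fixed. Then $\E(n_i^*-\hat n_i)^2=o(1/K)$ for every $i$. Hence $n_i^*$ has bias $o(K^{-1/2})$, and $\Cov(n_i^*,n_j^*)=\Cov(\hat n_i,\hat n_j)+o(1/K)$ for all $i,j$.
\end{theorem}

\section{Related Work}\label{sec:related}
The samplers, the estimates, and the statement of Theorem~\ref{thm:main} are due to Wang et al.~\cite{SAND}. A later journal article on the same problem presents a method named SNOD~\cite{SNOD}; our comparison is with the text of~\cite{SAND} only. The closest earlier analysis is that of Jha, Seshadhri, and Pinar~\cite{JSP}, for counts over the whole graph. They sample 3-edge paths uniformly, divide by the number of paths in each graphlet, and recover the star count by subtraction. We take from them the view of a sampler as uniform on non-induced subgraphs. Wang et al.~\cite{Moss} give exact variances and mixed estimates for global 4- and 5-node counts. Both papers list the numbers of spanning paths and stars as numerical values.

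Linear relations among orbit counts are also the basis of the exact algorithms of Ho\v{c}evar and Dem\v{s}ar~\cite{ORCA}, Elenberg et al.~\cite{Elenberg}, Ortmann and Brandes~\cite{OB}, and Pashanasangi and Seshadhri~\cite{EVOKE}. The numbers in Table~\ref{tab:values} are therefore well known. What we add is their derivation from perfect matchings. The underlying observation is elementary and may be folklore, but we know of no earlier use of it in this analysis.

Theorem~\ref{thm:moments} is standard in substance. Weighting independent draws by inverse probabilities goes back to Hansen and Hurwitz~\cite{HH}, and combining samplers with weights that sum to one is multiple importance sampling~\cite{VG}. Inverse-variance weights are studied by Graybill and Deal~\cite{GD}. The risk of estimating such weights from the data is familiar in statistics (see, e.g.,~\cite{GPR}), and Theorem~\ref{thm:plugin}(a) is an instance of it.

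\section{Conclusions and Future Work}\label{sec:conclusions}
The error formulas of SAND follow from counting spanning stars by hubs, counting spanning paths by perfect matchings, and computing the moments of one draw. Theorem~\ref{thm:moments} and the count of stars apply to graphlets of any size. The count of paths is special to four nodes, and it would be useful to have an equally simple description of the spanning trees of 5-node graphlets.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:moments}}
Consider one draw from $f$. For $p_{f,i}>0$, let $Y_i=1/p_{f,i}$ if the draw has label $i$, and $Y_i=0$ otherwise. Then $\E Y_i=n_i$. A draw has only one label, so $Y_iY_j=\delta_{ij}Y_i/p_{f,i}$, and therefore
\[
\Cov(Y_i,Y_j)=\delta_{ij}\,n_i/p_{f,i}-n_in_j .
\]
The estimate $\hat n_i$ is the sum of $\lambda_{f,i}Y_i/K_f$ over all draws from all samplers. Means and covariances add over independent draws. The $K_f$ draws from $f$ thus contribute $\lambda_{f,i}n_i$ to $\E\hat n_i$, and $\lambda_{f,i}\lambda_{f,j}\Cov(Y_i,Y_j)/K_f$ to $\Cov(\hat n_i,\hat n_j)$. Summing over $f$ proves both claims. \hfill$\square$

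\subsection*{Proof of Theorem~\ref{thm:count}}
A star spanning $s$ is determined by its center, and the possible centers are the hubs of $s$. So $v$ is the center of $\varepsilon$ such stars and a leaf of $h-\varepsilon$. They are 2-stars if $s$ has three nodes and 3-stars if it has four.

A trail on three nodes has $t_0=t_3$, so it goes around a triangle. Once the position of $v$ in the trail is prescribed, a triangle carries two trails, one in each direction.

A trail on four nodes is a path with a direction. A path containing $v$ gives exactly one member of family $B$ if $v$ is an inner node, and exactly one member of family 4 if $v$ is an end. The two outer edges of a spanning path form a perfect matching of $s$. Conversely, given a perfect matching, \emph{every} other edge of $s$ joins its two edges, and so is the middle edge of a spanning path. The node $v$ is inner exactly when this middle edge is at $v$. Each of the $\mu$ matchings uses one of the $x$ edges at $v$ and one of the $y$ other edges. Hence $v$ is an inner node of $\mu(x-1)$ spanning paths and an end of $\mu(y-1)$. \hfill$\square$

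\subsection*{Proof of Theorem~\ref{thm:main}}
Each member of a family spans exactly one CIS containing $v$. Hence, for all six families,
\begin{equation}\label{eq:key}
\text{exactly $a_{f,i}\,n_i$ of the $Z_f$ members of family $f$ have label $i$.}
\end{equation}

Let $f\in\{A,B,C\}$, and let $c_u$ be the term indexed by $u$ in the sum for $Z_f$. Sampler $f$ picks $u$ with probability $c_u/Z_f$, and then picks uniformly among the $c_u$ members with that $u$. So it is uniform on its family, and by~\eqref{eq:key} it returns label $i$ with probability $p_{f,i}n_i$. Theorem~\ref{thm:moments} therefore applies, and $\hat n_i$ is unbiased for $i\in J$.

On the diagonal, \eqref{eq:cov} reads $\Var(\hat n_i)=\sum_f\lambda_{f,i}^2\sigma_{f,i}^2$. This gives (a), since for a shared orbit the sum equals
\[
\frac{\sigma_{g,i}^4\sigma_{f,i}^2+\sigma_{f,i}^4\sigma_{g,i}^2}{(\sigma_{f,i}^2+\sigma_{g,i}^2)^2}=\frac{\sigma_{f,i}^2\,\sigma_{g,i}^2}{\sigma_{f,i}^2+\sigma_{g,i}^2},
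\]
or zero if both variances vanish. Off the diagonal, \eqref{eq:cov} is (c), because $A$ sees only one orbit in $J\setminus\{1\}$.

Finally let $k\in\{2,4,7\}$. By Table~\ref{tab:values}, the only nonzero $a_{k,i}$ with $i\notin J$ is $a_{k,k}=1$. Summing~\eqref{eq:key} over $i$ thus gives $Z_k=n_k+\sum_{j\in J}a_{k,j}n_j$, and~\eqref{eq:rest} becomes
\[
\hat n_k-n_k=-\sum_{j\in J}a_{k,j}\,(\hat n_j-n_j).
\]
Taking the mean shows that $\hat n_k$ is unbiased. Taking the mean square gives (b). \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:plugin}}
(a) Here $Z_A=Z_B=3$, so $p_{A,3}=p_{B,3}=2/3$. The two estimates $m_{f,3}/(K_fp_{f,3})$ are independent, and each takes the values $0,\frac34,\frac32$ with probabilities $\frac19,\frac49,\frac49$. The estimated variance is positive at $\frac34$ and zero at $\frac32$, so when one estimate is $\frac34$ and the other is $\frac32$, the latter gets all the weight. Thus $n_3^*=\frac34$ for the pair $(\frac34,\frac34)$, and $n_3^*=\frac32$ for the other three pairs in $\{\frac34,\frac32\}^2$. Each of these pairs has probability $\frac{16}{81}$. Since $n_3^*\ge0$ always,
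\[
\E n_3^*\ge\frac{16}{81}\left(\frac34+3\cdot\frac32\right)=\frac{28}{27}.
\]

(b) If one sampler alone sees $i$, then $n_i^*=\hat n_i$. Suppose that $f$ and $g$ share $i$. Put $\lambda=\lambda_{f,i}$ and let $\lambda^*$ be its estimate. The estimated variances are nonnegative because $0\le m_{f,i}\le K_f$, so $\lambda^*\in[0,1]$. We have
\[
n_i^*-\hat n_i=(\lambda^*-\lambda)D,\qquad D=\frac{m_{f,i}}{K_fp_{f,i}}-\frac{m_{g,i}}{K_gp_{g,i}}.
\]
If $\sigma_{f,i}^2=\sigma_{g,i}^2=0$, then $D=0$ almost surely. Otherwise $\lambda$ does not depend on $K$, and $\lambda^*\to\lambda$ in probability by the law of large numbers. Boundedness then gives $\E(\lambda^*-\lambda)^4\to0$. Also, $D$ is a sum of at most $K$ independent centered terms of size $O(1/K)$, so $\E D^4=O(K^{-2})$. The Cauchy--Schwarz inequality yields $\E(n_i^*-\hat n_i)^2=o(1/K)$. The bound extends to orbits $2,4,7$ by~\eqref{eq:rest}. The claims on bias and covariance follow from the same inequality, since $\E\hat n_i=n_i$ and $\Var(\hat n_i)=O(1/K)$. \hfill$\square$

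\end{document}
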